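\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gs}{\gamma_\star}
\newcommand{\Lb}{\bar\Lambda_\gamma}
\newcommand{\Reg}{\texttt{Regret}}

\begin{document}
\title{Online Control with the Optimal $H_\infty$ Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear system with arbitrary disturbances can be controlled for a small worst-case gain, as in $H_\infty$ control, or for a small regret. We determine when one controller can have both guarantees. For every achievable level $\gamma$, including the optimal one, we give a polynomial-time controller whose $\ell_2$ gain is at most $\gamma$, with no additive term and no bound on the disturbances. On bounded disturbances and adversarial convex costs, its regret against the stable linear controllers of gain at most $\gamma$ is $O(\sqrt T\log T)$. No linear controller of larger gain can be added to this benchmark. When the cost is the energy itself, we compete with non-robust controllers too. For every plant, the minimax regret is then $\min\{T,\Lambda_\gamma\}$ up to constant factors and an additive $O(\log^2T)$, where $\Lambda_\gamma$ is read off the $H_\infty$ Riccati equation. Finally, at any level above the optimal one, a controller can keep the gain exactly while learning an unknown error in the model, with regret $\tilde O(T^{2/3})$ on the true plant.
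\end{abstract}

\section{Introduction}

Consider the linear dynamical system
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,
\end{equation}
whose disturbances $w_t$ follow no statistical model, and write $z_t=(x_t,u_t)$ for the state and the control. There are two established ways to say that a controller does well here. In $H_\infty$ control one asks for \emph{gain} $\gamma$, meaning that
\begin{equation}\label{eq:gain}
\sum_{s\le t}\|z_s\|^2\le\gamma^2\sum_{s<t}\|w_s\|^2\qquad\text{for all $t$ and all disturbance sequences.}
\end{equation}
Let $\gs$ be the smallest achievable gain. In online control, as introduced by Agarwal, Bullins, Hazan, Kakade and Singh \cite{abhks}, one asks for small \emph{regret}: the total of a sequence of convex costs $c_t(z_t)$ should be close to that of the best linear controller in hindsight.

Regret was proposed as a remedy for the pessimism of $H_\infty$ control, with the aim of being efficient in good conditions and careful in bad ones \cite{abhks,book}. However, a regret bound does not do the job that \eqref{eq:gain} does. By the small-gain argument, \eqref{eq:gain} certifies stability under all unmodeled dynamics of gain below $1/\gamma$, and adaptive controllers are known to be fragile in exactly this respect \cite{rohrs}. We ask whether a controller must give up this certificate in order to learn. There are three difficulties.

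{\bf Challenge 1.} Learning involves mistakes, and \eqref{eq:gain} makes no allowance for them. Low regret against an $H_\infty$ controller implies \eqref{eq:gain} only for bounded disturbances, and only with an additive term that grows with the horizon. Such a term permits a large burst in response to an arbitrarily small input.

{\bf Challenge 2.} A controller that moves among policies of gain $\gamma$ need not have gain $\gamma$. The natural repair is to mix in a strictly better policy, but at $\gamma=\gs$ there is none.

{\bf Challenge 3.} If the model is wrong, $w_t$ depends on the controller. The comparison should then be with what other controllers would have done on the true plant. This calls for exploration, which also spends energy.

\paragraph{Our contributions.}
We characterize the trade-off between gain and regret for the system \eqref{eq:lds}.
\begin{enumerate}
\item For every $\gamma\ge\gs$ there is a controller with gain $\gamma$ and regret $O(\sqrt T\log T)$, for adversarial convex costs, against the linear controllers with gain $\gamma$. Against any one linear controller of larger gain, linear regret is unavoidable (Theorem~\ref{thm:main}). Taking $\gamma$ large recovers the regret bound of \cite{abhks}.
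\item For the cost $\|z\|^2$, the benchmark need not be robust. The best regret compatible with gain $\gamma$ is of order $\min\{T,\Lambda_\gamma\}$, up to an additive $O(\log^2T)$, for an explicit $\Lambda_\gamma=O(1+1/(\gamma-\gs))$ (Theorem~\ref{thm:price}). Both bounds hold plant by plant. At $\gamma=\gs$ the minimax regret is therefore either $O(\log^2T)$ or $\Theta(T)$, and an algebraic test decides which.
\item For $\gamma>\gs$, a controller with gain $\gamma$ can have regret $\tilde O(T^{2/3})$ on an unknown plant anywhere strictly inside its robustness margin (Theorem~\ref{thm:error}).
\end{enumerate}
The main tool is a \emph{shield} that gives an arbitrary bounded controller gain $\gamma$ and adds $O(\Lambda_\gamma)$ to its total energy, however long it runs (Theorem~\ref{thm:shield}). The shield also yields an exact solution of the state-feedback mixed $H_2/H_\infty$ problem over nonlinear controllers (Corollary~\ref{cor:mixed}).

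\section{Related Work}

\paragraph{Online Control:} We use the model and the disturbance-action policies of \cite{abhks}; see \cite{book} for later developments. Polylogarithmic regret for quadratic and strongly convex costs is due to \cite{fs,simchowitz}. Regret $\tilde O(T^{2/3})$ for unknown systems is due to \cite{hks,ssh}, and Section~\ref{sec:error} follows their explore-then-commit plan. Xu \cite{xu} tracks an exponentially weighted average of counterfactual trajectories, and lets the gap in Jensen's inequality pay for the tracking. We take both ideas from that work, and Lemma~\ref{lem:learn}(a) is essentially known from it. None of these papers establishes \eqref{eq:gain}.

\paragraph{Robust Control:} The Riccati equation for $H_\infty$ control, and the description of all controllers with a given gain, are classical \cite{dgkf,bb}. Lemma~\ref{lem:riccati} restates them in a form that covers $\gamma=\gs$. The mixed $H_2/H_\infty$ problem \cite{bh} imposes \eqref{eq:gain} and optimizes the cost under white noise. Its optimal linear solution can have infinite order \cite{megretski}. Adaptive controllers with finite gain on uncertain plants appear in \cite{rantzer,ghai}, where the goal is the gain itself. Enforcing dissipativity through a running energy balance is familiar from passivity-based robotics \cite{hr}.

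\paragraph{Combining Guarantees:} Goel et al.\ \cite{gash} show that regret minimization attains the optimal competitive ratio up to a sublinear additive term. Li et al.\ \cite{li} trade consistency against robustness for untrusted predictions, also in terms of competitive ratios. Karapetyan et al.\ \cite{kil} study the regret of the $H_\infty$ controller itself, and Sabag et al.\ \cite{sabag} design a fixed linear controller with the least regret against a clairvoyant one. In prediction with experts, one can have constant regret to a designated expert and low regret to the others \cite{ekmw}. Our update of the mixing weight descends from that idea. Here even a constant is too much, and the next disturbance is unbounded. We know of no earlier no-regret controller with a prescribed gain, and of no earlier lower bound that links the two.

\section{Problem Setting}

\subsection{Interaction Model}
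In round $t=0,1,\dots$ the controller sees $x_t$ and picks $u_t$. It then learns the function $c_t$ and the state $x_{t+1}$. It knows $A$ and $B$, so it can recover $w_t$. The \emph{energy} of $z=(x,u)$ is
\[\|z\|^2=x^\top Qx+\|u\|^2,\qquad Q\succeq I.\]
Any positive definite state and control weights take this form after a change of units. All other vector norms are Euclidean, and matrix norms are the induced ones.

\begin{definition}
A controller has \emph{gain} $\gamma$ if \eqref{eq:gain} holds for all costs, all disturbances, bounded or not, and all outcomes of its randomness. It has gain $\gamma$ with \emph{bias} $\beta$ if the same holds with $\beta$ added to the right side.
\end{definition}

Suppose that $w=\omega+\Delta(z)$, where $\omega$ is exogenous and $\Delta$ is any causal map with $\sum_{s\le t}\|\Delta(z)_s\|^2\le\nu^2\sum_{s\le t}\|z_s\|^2$ for all $t$. If $\nu<1/\gamma$, then \eqref{eq:gain} and the triangle inequality give the small-gain bound
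\begin{equation}\label{eq:smallgain}
\sum_{s\le t}\|z_s\|^2\le\Big(\frac{\gamma}{1-\gamma\nu}\Big)^2\sum_{s<t}\|\omega_s\|^2 .
\end{equation}

\subsection{Assumptions}
\begin{assumption}
The pair $(A,B)$ is stabilizable, and $\|Ax+Bu\|\le\kappa\|(x,u)\|$ for some $\kappa\ge1$.
\end{assumption}
It follows that $1\le\gs<\infty$. The next assumption is used for regret bounds only, and never for the gain.

\begin{assumption}\label{as:cost}
The disturbances satisfy $\|w_t\|\le W$. Each $c_t$ is convex, and is $Gr$-Lipschitz on the ball $\{\|z\|\le r\}$ for every $r\ge W$.
\end{assumption}
This allows Lipschitz costs and quadratic costs.

\subsection{Regret Formulation}
A linear time-invariant controller $\pi$, static or dynamic, produces a trajectory $z^\pi_t=\sum_{i\ge1}\Phi_iw_{t-i}$, where $w_s=0$ for $s<0$. Let $\Pi=\Pi(\mu,\delta)$ be the set of such controllers with $\|\Phi_i\|\le\mu(1-\delta)^{i-1}$. For suitable $\mu$ and $\delta$ it contains the strongly stable controllers of \cite{abhks}. Let $\Pi_\gamma$ consist of the members of $\Pi$ with gain $\gamma$. Note that $\Pi_\gamma=\Pi$ once $\gamma\ge\mu/\delta$. For a class $\Pi'$ and a horizon $T\ge3$,
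\[\Reg(\Pi')=\sum_{t<T}c_t(z_t)-\inf_{\pi\in\Pi'}\sum_{t<T}c_t(z_t^\pi).\]
A controller may know $T$ and $W$. It must keep its gain after round $T$, and also when the bound $W$ fails.

\subsection{Proof Techniques and Overview}

\paragraph{Slack as a budget:} A controller has gain $\gamma$ exactly when each deviation from the central $H_\infty$ controller is covered by the slack accumulated so far in \eqref{eq:gain}. A unit deviation can require slack $\Lambda_\gamma$. Slack accrues at a bounded rate, and this gives the lower bound.

\paragraph{Pessimism earns slack:} If some policy has used less energy than the central controller, then the central controller has accumulated slack in proportion (Lemma~\ref{lem:bank}). The shield invests this slack by mixing in a learned policy, with a weight that follows the returns.

\paragraph{Averaging earns slack:} An average of trajectories has less energy than the trajectories have on average. This saving pays for changing the weights. As a result, a learner with $\tilde O(\sqrt T)$ regret can violate \eqref{eq:gain} by only $O(\log^2T)$, which is little enough for the shield to remove.

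\subsection{Roadmap}
Section~\ref{sec:prelim} defines slack and the policy classes. Section~\ref{sec:main} gives the algorithms and main theorems, followed by the lemmas on which they rest.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Let $d$ be the larger of the state and control dimensions. Unless stated otherwise, $C$ denotes a quantity bounded by a polynomial in $\gamma,\kappa,\mu,1/\delta$, and it may change from line to line. In particular, $C$ stays bounded as $\gamma\downarrow\gs$. We identify a quadratic form with its matrix, and write $\|\cdot\|_2$ for the $\ell_2$ norm of a sequence.

\subsection{The Central Controller and Slack}
For a function $V\ge0$, put $\hat V(y)=\sup_w\{V(y+w)-\gamma^2\|w\|^2\}$. Suppose $V\preceq\gamma^2I$ is a quadratic form with eigenvalues $p_i$. In its eigenbasis, $\hat V(y)=\sum_i y_i^2\,p_i\gamma^2/(\gamma^2-p_i)$, with $0\cdot\infty=0$. Thus $\hat V$ is quadratic on $\ker(\gamma^2I-V)^\perp$ and infinite elsewhere. The following lemma is proved in the appendix.

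\begin{lemma}\label{lem:riccati}
The gain $\gs$ is attained. For each $\gamma\ge\gs$, the equation
\[P(x)=\min_u\{\|(x,u)\|^2+\hat P(Ax+Bu)\}\]
has a least nonnegative solution $P$, which is a quadratic form with $P\preceq\gs^2I$. The minimizer is linear, $u=-K_\gamma x$, and
\begin{equation}\label{eq:square}
\|(x,u)\|^2+\hat P(Ax+Bu)=P(x)+R_\gamma(u+K_\gamma x),\qquad R_\gamma(v)=\|v\|^2+\hat P(Bv).
\end{equation}
Along a trajectory, define the \emph{deviation} and the \emph{slack} by
\[v_t=u_t+K_\gamma x_t,\qquad S_t=\sum_{s<t}\big(\gamma^2\|w_s\|^2-\|z_s\|^2\big)-P(x_t).\]
\begin{enumerate}
\item[(a)] $S_{t+1}\ge S_t-R_\gamma(v_t)$, whatever $w_t$ is.
\item[(b)] A controller that always has $R_\gamma(v_t)\le S_t$ has gain $\gamma$.
\item[(c)] A controller with gain $\gamma$ and bias $\beta$ always has $R_\gamma(v_t)\le S_t+\beta$.
\end{enumerate}
\end{lemma}

We call $K_\gamma$ the \emph{central controller}. It has gain $\gamma$, its slack never decreases, and $\|K_\gamma\|\le\gamma$.

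\begin{definition}
Let $\Lambda_\gamma=\sup_{\|v\|=1}R_\gamma(v)\in[1,\infty]$. Let $\cV$ be the subspace on which $R_\gamma$ is finite, and let $\Lb<\infty$ be the same supremum over $\cV$, with $\Lb=1$ if $\cV=\{0\}$.
\end{definition}

For $\gamma>\gs$, the bound $P\preceq\gs^2I$ gives
\begin{equation}\label{eq:Lambda}
\Lb=\Lambda_\gamma\le1+\frac{\|B\|^2\gamma^2\gs^2}{\gamma^2-\gs^2}.
\end{equation}
At the optimal level, $\Lambda_{\gs}$ is finite if and only if $B^\top$ vanishes on $\ker(\gs^2I-P)$.

\begin{example}\label{ex:scalar}
Take $x_{t+1}=ax_t+bu_t+w_t$ with $ab\ne0$ and $Q=1$. With $y=1/P-1/\gamma^2\ge0$, the equation for $P$ becomes
\[\gamma^{-2}=\frac{b^2+y}{a^2+b^2+y}-y.\]
The least $P$ corresponds to the largest root, and $\Lambda_\gamma=1+b^2/y$. The right side has a negative second derivative, and its slope at $0$ is $a^2/(a^2+b^2)^2-1$. Hence, as $\gamma\downarrow\gs$,
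\[\Lambda_\gamma\asymp\begin{cases}(\gamma-\gs)^{-1}&\text{if }a^2+b^2>|a|,\\ (\gamma-\gs)^{-1/2}&\text{if }a^2+b^2=|a|,\\ 1&\text{if }a^2+b^2<|a|.\end{cases}\]
\end{example}

\subsection{Evolution of Errors}
\begin{lemma}\label{lem:track}
Let $K$ be a matrix and $V\ge0$ a quadratic form with
\[\|(x,-Kx)\|^2+V((A-BK)x)\le V(x)\le g^2\|x\|^2.\]
If $h_0=0$ and $h_{t+1}=(A-BK)h_t+\epsilon_t$, then
\[\|(h_t,-Kh_t)\|\le\sqrt{V(h_t)}\le g\sum_{s<t}\Big(1-\frac1{2g^2}\Big)^{t-1-s}\|\epsilon_s\|.\]
In particular, the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of $(\sqrt{V(h_s)})_{s\le t}$ are at most $2g^3$ times those of $(\epsilon_s)_{s<t}$.
\end{lemma}
\begin{proof}
We have $V((A-BK)x)\le V(x)-\|x\|^2\le(1-g^{-2})V(x)$. Apply the triangle inequality for $\sqrt V$, and then Young's convolution inequality.
\end{proof}
By \eqref{eq:square}, the lemma applies to $K_\gamma$ with $V=P$ and $g=\gamma$. It also applies to any static $K$ with gain $g$, taking $V(x)$ to be the total energy of the undisturbed trajectory from $x$. So $\Pi(\gamma,1/(2\gamma^2))$ contains every static controller with gain $\gamma$.

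\subsection{Robust Disturbance-Action Policies}\label{sec:dac}
We define these policies in the generality needed for Theorem~\ref{thm:error}. For a matrix $\Theta$ with $\|\Theta\|\le\nu<1/\gamma$, the \emph{plant $\Theta$} is \eqref{eq:lds} with $w_t=\omega_t+\Theta z_t$, viewed as a linear system with disturbance $\omega_t$. On this plant, $\Pi$ and the bound $W$ refer to $\omega$, the word ``gain'' still refers to $w$, and $C$ may also depend on $1/(1-\gamma\nu)$. By \eqref{eq:smallgain}, Lemma~\ref{lem:track} applies on this plant to every static controller with gain $\gamma$, with $g=\gamma/(1-\gamma\nu)$. For Theorems~\ref{thm:main} and~\ref{thm:price}, take $\nu=0$ and $\omega=w$.

Fix a memory $H=\lceil C\log T\rceil$, large enough for Lemma~\ref{lem:suff}, and let $N=Hd^2$. As in \cite{abhks}, the policy $M=(M^{[1]},\dots,M^{[H]})$ plays
\[u_t=-K_\gamma x_t+\sum_{i=1}^HM^{[i]}\omega_{t-i}.\]
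Its trajectory $z_t(M)$ is affine in $M$. Put $q(z,\omega)=\|z\|^2-\gamma^2\|\omega+\Theta z\|^2$, which is convex in $z$, and define the compact convex sets
\begin{align*}
\M&=\{M:\|M^{[i]}\|\le2\gamma\mu(1-\delta)^{i-1}\text{ for all }i\},\\
\M_\gamma&=\Big\{M\in\M:\ \sum_{t\ge0}q(z_t(M),\omega_t)\le\frac{\|\omega\|_2^2}T\text{ for all finitely supported }\omega\Big\}.
\end{align*}
By Lemma~\ref{lem:track} there is a $D=CW$, with $D\ge2\gamma^3W$, that bounds $\|z_t\|$ on every trajectory with $\|\omega_t\|\le W$ and $\|v_t\|\le2\gamma\mu W/\delta$.

\section{Algorithms \& Main Results}\label{sec:main}

Our controller is Algorithm~\ref{alg:shield} applied to the policy given by Algorithm~\ref{alg:learn}. The shield simulates the central controller (superscript $0$) and the given policy (superscript $1$) on the observed disturbances. It then applies a fraction $\lambda_t$ of that policy's deviation.

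\begin{algorithm}[t]
\caption{Shield}\label{alg:shield}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a causal policy $\pi$, a level $\gamma\ge\gs$, and bounds $W$, $D\ge2\gamma^3W$, $\rho$.
\STATE Set $L=2\gamma^3\kappa$, $\alpha=100L^2D^2$, $\rho\leftarrow\min\{\rho,\alpha\Lb\}$, and $\psi(\lambda)=\alpha\log\frac{\lambda}{1-\lambda}+2\rho\lambda$.
\FOR{$t=0,1,\dots$}
\STATE Simulate $K_\gamma$ and $\pi$ on $w_0,\dots,w_{t-1}$ to obtain $z^0_t,S^0_t$ and $z^1_t,v^1_t$.
\STATE If $\|w_{t-1}\|>W$, $\|z^1_t\|>D$ or $R_\gamma(v^1_t)>\rho$, play $K_\gamma$ in this and all later rounds.\label{ln:exit}
\STATE Set $\lambda_t=0$ while $S^0_t<\alpha/\Lb$, and $\lambda_t=1/(4\Lb)$ in the first round $t_0$ with $S_t^0\ge\alpha/\Lb$. After $t_0$, define $\lambda_t\in(0,1)$ by $\psi(\lambda_t)=\psi(\lambda_{t-1})+\xi_{t-1}$.
\STATE Play $u_t=-K_\gamma x_t+\lambda_tv^1_t$ and recover $w_t$.
\STATE Set $\xi_t=S^0_{t+1}-S^0_t+\|z^0_t\|^2-\|z^1_t\|^2+\frac12(1-\lambda_t)\|z^1_t-z^0_t\|^2$.
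\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Averaged Disturbance-Action Learner}\label{alg:learn}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a compact convex set $\cC\subseteq\M$ and a step size $\eta$.
\FOR{$t=0,1,\dots$}
\STATE Let $p_t$ be the distribution on $\cC$ with density proportional to $\exp(-\eta\sum_{s<t}c_s(z_s(M)))$, relative to volume in the affine hull of $\cC$. Let $M_t$ be its mean.
\STATE Play $u_t=-K_\gamma x_t+\sum_{i=1}^HM_t^{[i]}\omega_{t-i}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
For every $\gamma\ge\gs$ there is a controller with gain $\gamma$ that, under Assumption~\ref{as:cost}, has
\[\Reg(\Pi_\gamma)\le CGW^2\sqrt T\Big(d\log T+\sqrt{\log\Lb}\Big).\]
Conversely, for each $\pi\in\Pi\setminus\Pi_\gamma$ there are bounded disturbances and linear costs with bounded gradients on which every controller with gain $\gamma$ has regret $\Omega(T)$ against $\pi$.
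\end{theorem}

\begin{proof}
Let $\cC$ be the set of $M\in\M_\gamma$ such that
\begin{equation}\label{eq:reserve}
R_\gamma\Big(\sum_{i=1}^HM^{[i]}y_i\Big)\le\gamma^2\sum_{i=1}^H\|y_i\|^2\qquad\text{for all }y_1,\dots,y_H.
\end{equation}
This set is compact and convex, and it contains $0$. For $\pi\in\Pi_\gamma$, the truncation $M_\pi$ of Lemma~\ref{lem:suff} lies in $\M_\gamma$. It satisfies \eqref{eq:reserve} by Lemma~\ref{lem:riccati}(c), applied to $\pi$ in round $H$. So $M_\pi\in\cC$.

Run Algorithm~\ref{alg:learn} on $\cC$. By Lemmas~\ref{lem:suff} and~\ref{lem:learn}(b), its trajectory $z^1$ has regret at most $CGW^2\sqrt{NT\log T}$ against $\Pi_\gamma$, and it satisfies \eqref{eq:beta} with $\beta=CW^2N\log T$. Also $\|z^1_t\|\le D$, and \eqref{eq:reserve} gives $R_\gamma(v_t^1)\le\rho:=\gamma^2HW^2$. By Theorem~\ref{thm:shield}, the shielded learner has gain $\gamma$, stays in a ball of radius $CW$, and satisfies
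\[\sum_{t<T}\|z_t-z^1_t\|^2\le CW^2(N\log T+\log\Lb).\]
By Cauchy--Schwarz, shielding adds at most $CGW^2\sqrt{T(N\log T+\log\Lb)}$ to the cost. The bound follows from $N\le Cd^2\log T$. The converse is proved in Section~\ref{sec:lower}.
\end{proof}

\begin{theorem}[Price of Robustness]\label{thm:price}
Let $c_t(z)=\|z\|^2$ and $\gamma\ge\gs$.
\begin{enumerate}
\item[(a)] Some controller with gain $\gamma$ has, whenever $\|w_t\|\le W$ for all $t$,
\[\Reg(\Pi)\le CW^2\big(\min\{T,\Lambda_\gamma\}+d^2\log^2T\big).\]
\item[(b)] There are $c,c',\mu_0,\delta_0>0$, depending only on $(A,B,Q)$, with the following property. Let $\mu\ge\mu_0$ and $\delta\le\delta_0$. For every randomized controller with gain $\gamma$ and bias at most $cW^2\min\{T,\Lambda_\gamma\}$, some fixed sequence with $\|w_t\|\le W$ gives
\[\E\,\Reg(\Pi)\ge W^2\big(c\min\{T,\Lambda_\gamma\}-c'\big).\]
\end{enumerate}
In particular, gain $\gs$ is compatible with sublinear regret against such a class if and only if $B^\top$ vanishes on $\ker(\gs^2I-P)$.
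\end{theorem}

\begin{proof}
If $\Lambda_\gamma\ge T$, play $K_\gamma$, whose total energy is at most $\gamma^2W^2T$. Otherwise run Algorithm~\ref{alg:learn} on $\M$. Its regret against $\Pi$ is at most $CW^2N\log T$, by Lemmas~\ref{lem:suff} and~\ref{lem:learn}(a). Shield it with $\rho=\Lambda_\gamma(2\gamma\mu W/\delta)^2$ and apply Theorem~\ref{thm:shield}(a). Part (b) is proved in Section~\ref{sec:lower}.
\end{proof}

For instance, Example~\ref{ex:scalar} shows that on every unstable scalar plant, regret $O(\sqrt T)$ is possible with gain $\gs+T^{-1/2}$ and impossible with gain $\gs+o(T^{-1/2})$.

\begin{theorem}[Unknown Model Error]\label{thm:error}
Let $\gamma>\gs$ and $\nu<1/\gamma$. There is a randomized controller with gain $\gamma$ and the following property. Suppose $w_t=\omega_t+\Theta z_t$ for an unknown matrix with $\|\Theta\|\le\nu$. Suppose the $\omega_t$ and $c_t$ are fixed in advance, $\|\omega_t\|\le W$, and each $c_t$ is convex and $Gr$-Lipschitz on $\{\|z\|\le r\}$ for every $r>0$. Then, with probability at least $1-1/T$,
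\[\sum_{t<T}c_t(z_t)-\min_K\sum_{t<T}c_t(z_t^K)\le C'GW^2T^{2/3}\log^{3/2}T.\]
Here $K$ ranges over the static controllers with gain $\gamma$, and $z^K$ is the trajectory of $K$ on the plant $\Theta$ under the same $\omega$. The factor $C'$ is polynomial in $\gamma,\kappa,d,1/(1-\gamma\nu)$ and $1/(\gamma-\gs)$.
\end{theorem}
The proof is in Section~\ref{sec:error}. If the model error is not of the assumed form, \eqref{eq:smallgain} still holds.

\paragraph{Running time.} We count arithmetic operations, with $P$ computed in advance. The shield needs $O(d^2)$ operations and the solution of one monotone scalar equation per round. The learner needs the mean of a log-concave density in at most $N$ dimensions. Membership in $\M_\gamma$ is a standard frequency-domain test. Each set $\cC$ that we use contains, within its span, a ball about $0$ of radius $1/\mathrm{poly}(T,\Lb)$. So log-concave sampling \cite{lv} finds, with high probability and in time $\mathrm{poly}(d,T,\log\Lb)$, a point $\hat M\in\cC$ with $\sum_i\|\hat M^{[i]}-M_t^{[i]}\|\le1/T$. Using it moves each $z_t^1$ by at most $CW/T$, which affects only the constants. The gain does not depend on the success of the sampler.

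\subsection{The Shield}

\begin{theorem}\label{thm:shield}
For every causal policy $\pi$, Algorithm~\ref{alg:shield} has gain $\gamma$. Suppose in addition that $\|w_t\|\le W$, $\|z_t^1\|\le D$ and $R_\gamma(v^1_t)\le\rho$ for all $t<T$, and let $\Gamma=\rho+D^2\log(4\Lb)$. Then $\|z_t\|\le CD$ for $t<T$, and the following hold.
\begin{enumerate}
\item[(a)] $\sum_{t<T}\|z_t\|^2\le\sum_{t<T}\|z_t^1\|^2+C\Gamma$.
\item[(b)] $\sum_{t<T}\|z_t-z_t^1\|^2\le C(\Gamma+\beta)$, provided that on the realized disturbances
\begin{equation}\label{eq:beta}
\sum_{s<t}\big(\|z_s^1\|^2-\gamma^2\|w_s\|^2\big)\le\beta\qquad\text{for all }t\le T.
\end{equation}
\end{enumerate}
\end{theorem}

The shield uses neither $T$ nor $\beta$. We first show that little is lost while it waits for slack. Write $e_t=x^1_t-x^0_t$ and $n_t=\|z_t^1-z_t^0\|^2$.

\begin{lemma}\label{lem:bank}
If $v^1_s\in\cV$ for all $s<t$, then $S^1_t+\frac12\sum_{s<t}n_s\le9\gamma^2\Lb S^0_t$.
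\end{lemma}
\begin{proof}
Consider the vector space of trajectories $(z_s,w_s)_{s<t}$ of \eqref{eq:lds} with deviations in $\cV$. On it, $\mathcal F=S_t+\sum_{s<t}R_\gamma(v_s)$ is a quadratic form, and it is nonnegative by Lemma~\ref{lem:riccati}(a). The trajectory of $\pi$ is the sum of the central trajectory, on which $\mathcal F=S_t^0$, and the undisturbed trajectory $(z^1-z^0,0)$, whose deviations are $v^1$. Put $n=\sum_{s<t}n_s$. Since $\|v_s^1\|\le2\gamma\sqrt{n_s}$, on the second trajectory
\[\mathcal F=\sum_{s<t}R_\gamma(v^1_s)-n-P(e_t)\le4\gamma^2\Lb n.\]
Expand $\mathcal F$ on the sum, bound the cross term by Cauchy--Schwarz, and cancel $\sum_sR_\gamma(v_s^1)$. This gives
\[S^1_t\le S_t^0+4\gamma\sqrt{\Lb S^0_t\,n}-n\le(1+8\gamma^2\Lb)S_t^0-n/2.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shield}]
If $\|z_t^1\|\le D$ and $v^1_t\in\cV$, then $R_\gamma(v_t^1)\le4\gamma^2D^2\Lb\le\alpha\Lb$. So lowering $\rho$ to $\alpha\Lb$ does not change the test in line~\ref{ln:exit}. Steps 1 and 2 concern the rounds before this test fires. For (a) and (b), we define $\lambda_T$ by the update rule whether or not the test fires in round $T$. Put
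\[\sigma_t=S^0_{t+1}-S^0_t,\qquad a_t=\sigma_t+\|z_t^0\|^2-\|z_t^1\|^2,\qquad j_t=\lambda_t(1-\lambda_t)(\sigma_t+n_t),\]
so that $\xi_t=a_t+\frac12(1-\lambda_t)n_t$. Lemma~\ref{lem:track} gives $\|z_t^0\|\le\sqrt{P(x^0_t)}\le D$. Hence $0\le\sigma_t\le2D^2$, $n_t\le4D^2$, and
\begin{equation}\label{eq:xi}
|\xi_t|\le\sqrt2D\sqrt{\sigma_t}+3D\sqrt{n_t}\le4D\sqrt{\sigma_t+n_t}\le10D^2 .
\end{equation}
For $t\ge t_0$, the update moves $\log\frac\lambda{1-\lambda}$ by at most $|\xi_t|/\alpha\le1$. Along the way $\lambda(1-\lambda)$ changes by a factor of at most $3$, so
\begin{equation}\label{eq:move}
|\lambda_{t+1}-\lambda_t|\le3\lambda_t(1-\lambda_t)|\xi_t|/\alpha .
\end{equation}

\emph{Step 1: tracking.} Let $\bar z_t=(1-\lambda_t)z_t^0+\lambda_tz_t^1$ and $h_t=x_t-\bar x_t$. Then
\[z_t-\bar z_t=(h_t,-K_\gamma h_t),\qquad h_{t+1}=(A-BK_\gamma)h_t+(\lambda_t-\lambda_{t+1})e_{t+1},\]
and $\|e_{t+1}\|\le\kappa\sqrt{n_t}$. By Lemma~\ref{lem:track}, $\sqrt{P(h_t)}\le2LD$, so $\|z_t\|\le CD$. As $L\ge2\gamma$, both $\|z_t\|^2-\|\bar z_t\|^2$ and $P(x_t)-P(\bar x_t)$ are at most $3LD\sqrt{P(h_t)}$. For $t\ge t_0$, Lemma~\ref{lem:track}, \eqref{eq:xi} and \eqref{eq:move} give
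\begin{equation}\label{eq:err}
\mathcal E_t:=3LD\sum_{s\le t}\sqrt{P(h_s)}\le3L^2D\sum_{s<t}|\lambda_{s+1}-\lambda_s|\sqrt{n_s}\le0.06\,\alpha\lambda_{t_0}+0.36\sum_{s=t_0}^{t-1}j_s .
\end{equation}

\emph{Step 2: a potential.} Let $\varphi(\lambda)=\alpha\log\frac1{1-\lambda}+\rho\lambda^2$, so that $\varphi'(\lambda)=\lambda\psi'(\lambda)$. For $t\ge t_0$,
\[\varphi(\lambda_{t+1})-\varphi(\lambda_t)=\int_{\lambda_t}^{\lambda_{t+1}}\lambda\,d\psi(\lambda)\le\lambda_t\xi_t+|\lambda_{t+1}-\lambda_t||\xi_t|\le\lambda_t\xi_t+0.12\,j_t.\]
Put $g_t=\sigma_t+\|z_t^0\|^2-\|\bar z_t\|^2$. Expanding the square,
\[g_t=(1-\lambda_t)\sigma_t+\lambda_ta_t+\lambda_t(1-\lambda_t)n_t\ge\lambda_t\xi_t+\tfrac12j_t .\]
Since $\lambda_{t_0}=1/(4\Lb)$ and $\rho\le\alpha\Lb$, we have $\varphi(\lambda_{t_0})+0.06\,\alpha\lambda_{t_0}\le\alpha/\Lb$. Summing and subtracting \eqref{eq:err}, we obtain
\begin{equation}\label{eq:key}
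\sum_{s=t_0}^{t-1}g_s-\mathcal E_t\ge\varphi(\lambda_t)-\alpha/\Lb\qquad(t\ge t_0).
\end{equation}

\emph{Step 3: the gain.} Before $t_0$ we have $v_t=0$ and $S_t=S_t^0\ge0$. For $t\ge t_0$,
\[S_t=S^0_{t_0}+\sum_{s=t_0}^{t-1}\big(g_s+\|\bar z_s\|^2-\|z_s\|^2\big)+P(x_t^0)-P(x_t).\]
By convexity, $P(\bar x_t)-P(x_t^0)\le\lambda_tP(x^1_t)\le\lambda_t\gamma^2D^2$. Now use $S_{t_0}^0\ge\alpha/\Lb$, \eqref{eq:key}, and $\varphi(\lambda)\ge\alpha\lambda+\rho\lambda^2$ to get
\[S_t\ge\varphi(\lambda_t)-\lambda_t\gamma^2D^2\ge\rho\lambda_t^2\ge R_\gamma(\lambda_tv_t^1)=R_\gamma(v_t).\]
If the test fires in round $t$, then $S_t\ge0$ by Lemma~\ref{lem:riccati}(a), however large $w_{t-1}$ is. From then on the deviation is zero and the slack does not decrease. So Lemma~\ref{lem:riccati}(b) applies.

\emph{Step 4: the waiting period.} Let $t_1=\min\{t_0,T\}-1$, so that $S_{t_1}^0<\alpha/\Lb$. By Lemma~\ref{lem:bank}, $S^1_{t_1}+\frac12\sum_{s<t_1}n_s\le9\gamma^2\alpha$. We also have the identity
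\begin{equation}\label{eq:suma}
\sum_{s<t}a_s=\sum_{s<t}\big(\gamma^2\|w_s\|^2-\|z_s^1\|^2\big)-P(x_t^0)=S_t^1+P(x_t^1)-P(x_t^0).
\end{equation}
Under \eqref{eq:beta}, $S^1_{t_1}\ge-\beta-\gamma^2D^2$. Adding the single round $t_1$, we conclude that
\begin{equation}\label{eq:wait}
\sum_{s\le t_1}a_s\le10\gamma^2\alpha,\qquad\text{and, under \eqref{eq:beta},}\qquad\sum_{s\le t_1}n_s\le20\gamma^2\alpha+2\beta .
\end{equation}
In these rounds $z_s=z^0_s$ and $\|z_s\|^2-\|z_s^1\|^2\le a_s$. So their contributions to (a) and (b) are as claimed, and we may assume $t_0<T$.

\emph{Step 5: part (a).} We have $\|\bar z_t\|^2-\|z_t^1\|^2=a_t-g_t\le\xi_t-g_t$. By \eqref{eq:key},
\[\sum_{t=t_0}^{T-1}\big(\|z_t\|^2-\|z_t^1\|^2\big)\le\psi(\lambda_T)-\psi(\lambda_{t_0})-\varphi(\lambda_T)+\alpha\le\rho+\alpha\log(4\Lb)+\alpha.\]
The last step uses $\psi(\lambda)-\varphi(\lambda)=\alpha\log\lambda+\rho(2\lambda-\lambda^2)\le\rho$ and $\psi(\lambda_{t_0})\ge-\alpha\log(4\Lb)$.

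\emph{Step 6: part (b).} Let $Y_t=\sum_{s=t_0}^{t-1}(1-\lambda_s)n_s$, so that $\psi(\lambda_t)=\psi(\lambda_{t_0})+\sum_{s=t_0}^{t-1}a_s+Y_t/2$. By \eqref{eq:beta}, \eqref{eq:suma} and \eqref{eq:wait}, the middle sum is at least $-\beta-11\gamma^2\alpha$. Since $\psi(\lambda)\le\alpha\log\frac1{1-\lambda}+2\rho$,
\[1-\lambda_t\le\exp\Big(\frac{\Gamma'-Y_t/2}\alpha\Big),\qquad\Gamma'=\beta+11\gamma^2\alpha+\alpha\log(4\Lb)+2\rho .\]
The increments of $Y_t$ are at most $\alpha$. Therefore
\[\sum_{t=t_0}^{T-1}(1-\lambda_t)^2n_t=\sum_{t=t_0}^{T-1}(1-\lambda_t)(Y_{t+1}-Y_t)\le\int_0^\infty\min\Big\{1,\exp\frac{2\Gamma'+\alpha-y}{2\alpha}\Big\}dy=2\Gamma'+3\alpha.\]
The left side equals $\sum_{t=t_0}^{T-1}\|\bar z_t-z_t^1\|^2$. Finally, by Lemma~\ref{lem:track}, \eqref{eq:xi} and \eqref{eq:move},
\[\sum_{t<T}\|z_t-\bar z_t\|^2\le L^2\sum_{t<T}(\lambda_{t+1}-\lambda_t)^2n_t\le\alpha+\sum_{t=t_0}^{T-1}(1-\lambda_t)^2n_t.\qedhere\]
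\end{proof}

\subsection{Learning with a Small Violation}
In this subsection the plant $\Theta$ is known, and $\|\omega_t\|\le W$.

\begin{lemma}\label{lem:suff}
For $\pi\in\Pi$, define $M_\pi^{[i]}=[K_\gamma\ \ I]\,\Phi_i$ for $i\le H$. Then $M_\pi\in\M$ and $\|z_t(M_\pi)-z_t^\pi\|\le W/T$. If $\pi$ has gain $\gamma$, then $M_\pi\in\M_\gamma$.
\end{lemma}
\begin{proof}
The deviation of $\pi$ is $\sum_{i\ge1}[K_\gamma\ \ I]\Phi_i\omega_{t-i}$, and $\|[K_\gamma\ \ I]\|\le2\gamma$. By Lemma~\ref{lem:track}, dropping the terms $i>H$ changes the impulse response from $\omega$ to $z$ by at most $\epsilon=C(1-\delta)^H$ in $\ell_1$ norm. This changes each $z_t$ by at most $\epsilon W$. For finitely supported $\omega$, it changes $z$ by at most $\epsilon\|\omega\|_2$ in $\ell_2$, and hence $\sum_tq(z_t,\omega_t)$ by at most $C\epsilon\|\omega\|_2^2$. If $\pi$ has gain $\gamma$, this sum is nonpositive for $\pi$. Choose $H$ so that $C\epsilon\le1/T$.
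\end{proof}

\begin{lemma}\label{lem:window}
If $M\in\M_\gamma$ and $I$ is an interval of at most $T$ rounds, then $\sum_{t\in I}q(z_t(M),\omega_t)\le CW^2$.
\end{lemma}
\begin{proof}
The impulse response $\Phi(M)$ is dominated by a convolution of two geometric sequences, so $\sum_ii\|\Phi_i(M)\|\le C$. Let $\omega'$ equal $\omega$ on $I$ and vanish elsewhere, and let $z'$ be the response to $\omega'$. Then $\sum_{t\in I}\|z_t(M)-z_t'\|$ and $\sum_{t\notin I}\|z'_t\|$ are both at most $CW$. On the ball of radius $D$, the function $q(\cdot,\omega'_t)$ is $CW$-Lipschitz, and $q(0,0)=0$. So the sum in the statement is at most $\sum_{t\ge0}q(z_t',\omega_t')+CW^2\le W^2+CW^2$.
\end{proof}

\begin{lemma}\label{lem:learn}
Let $z^1$ be the trajectory of Algorithm~\ref{alg:learn}. In each of the following cases there is a step size with the stated guarantee.
\begin{enumerate}
\item[(a)] If $c_t(z)=\|z\|^2$, the regret against $\cC$ is at most $CW^2N\log T$.
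\item[(b)] If the costs satisfy Assumption~\ref{as:cost} and $\cC\subseteq\M_\gamma$, the regret against $\cC$ is at most $CGW^2\sqrt{NT\log T}$, and $\sum_{s<t}q(z_s^1,\omega_s)\le CW^2N\log T$ for all $t\le T$.
\end{enumerate}
\end{lemma}
\begin{proof}
All trajectories lie in the ball of radius $D$, where $c_t$ is $GD$-Lipschitz; in (a), $G=2$. Assume $\eta GD^2\le1/4$. Write $\E_t$ for expectation over $M\sim p_t$, and put
\[\bar z_t=\E_tz_t(M),\qquad V_t=\E_t\|z_t(M)-\bar z_t\|^2\le D^2,\qquad X_t=\eta\big(c_t(z_t(M))-c_t(\bar z_t)\big).\]
Then $|X_t|\le1/2$ and $\E_tX_t^2\le(\eta GD)^2V_t$. We need three estimates.

First, $\log\E_te^{-X_t}\le-\E_tX_t+\E_tX_t^2$. For $M_*\in\cC$, the set $M_*+(\cC-M_*)/T$ has at least a $T^{-N}$ fraction of the volume of $\cC$, and the total cost on it exceeds that of $M_*$ by at most $2GD^2$. Telescoping the normalizing constants of $p_t$, as in \cite{hak}, gives
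\begin{equation}\label{eq:ew}
\sum_{t<T}\big(\E_tc_t(z_t(M))-c_t(z_t(M_*))\big)\le\frac{N\log T}\eta+2GD^2+\eta G^2D^2\sum_{t<T}V_t .
\end{equation}
Second, for any bounded scalar or vector function $f$ of $M$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cov}
\|\E_{t+1}f-\E_tf\|=\frac{\|\E_t[(e^{-X_t}-1)(f-\E_tf)]\|}{\E_te^{-X_t}}\le3\eta GD\sqrt{V_t}\,\big(\E_t\|f-\E_tf\|^2\big)^{1/2}.
\end{equation}
Third, $z_t^1-\bar z_t=(h_t,-K_\gamma h_t)$, where $h_t=x^1_t-\bar x_t$ follows the closed loop of $K_\gamma$ with input $(\E_t-\E_{t+1})x_{t+1}(M)$. The standard deviation of $x_{t+1}(M)$ under $p_t$ is at most $(\kappa+1)\sqrt{V_t}$. So \eqref{eq:cov} and Lemma~\ref{lem:track} give, for some $C_1\le C$,
\begin{equation}\label{eq:ewtrack}
\sum_{s<t}\|z_s^1-\bar z_s\|\le C_1\eta GD\sum_{s<t}V_s .
\end{equation}

For (a), use $\|\bar z_t\|^2=\E_t\|z_t(M)\|^2-V_t$. By \eqref{eq:ew} and \eqref{eq:ewtrack}, the regret is at most
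\[\frac{N\log T}\eta+4D^2+\big((4+4C_1)\eta D^2-1\big)\sum_{t<T}V_t.\]
Take $\eta=1/((8+4C_1)D^2)$.

For (b), take $\eta GD^2=\min\{1/4,\sqrt{N\log T/T}\}$. If the minimum is $1/4$, the regret bound is weaker than the trivial bound $2GD^2T$. Otherwise it follows from Jensen's inequality, \eqref{eq:ew} and \eqref{eq:ewtrack}.

To bound the violation, let $U_t(M)=\max_{0\le r\le t}\sum_{s=r}^{t-1}q(z_s(M),\omega_s)$. Then $U_0=0$ and $q(z_t(M),\omega_t)\le U_{t+1}-U_t$, and Lemma~\ref{lem:window} gives $0\le U_t\le CW^2$. Summing by parts and using \eqref{eq:cov},
\[\sum_{s<t}\E_sq(z_s(M),\omega_s)\le\E_tU_t+\sum_{s<t}(\E_s-\E_{s+1})U_{s+1}\le CW^2+C\eta GD^3\sum_{s<t}\sqrt{V_s}.\]
Since $q$ is quadratic, $q(\bar z_s,\omega_s)\le\E_sq(z_s(M),\omega_s)-(1-\gamma^2\nu^2)V_s$. By \eqref{eq:ewtrack} and $V_s\le D\sqrt{V_s}$, replacing $\bar z$ by $z^1$ adds at most another $C\eta GD^3\sum_s\sqrt{V_s}$. Hence
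\[\sum_{s<t}q(z^1_s,\omega_s)\le CW^2+\sum_{s<t}\Big(C\eta GD^3\sqrt{V_s}-(1-\gamma^2\nu^2)V_s\Big).\]
Maximizing over $V_s$ bounds each summand by $CD^2(\eta GD^2)^2\le CD^2N\log T/T$.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:main}]
Some finitely supported $w^\circ$ makes the energy of $\pi$ exceed $\gamma_1^2\|w^\circ\|_2^2$, for some $\gamma_1>\gamma$. Scale it to be bounded by $W$, and repeat it with a long period. The responses of $\pi$ decay geometrically, so its energy in each period is still at least $\gamma_1^2\|w^\circ\|_2^2$. Let $c_t(z)=-\langle z_t^\pi,z\rangle$, in the inner product of the energy norm. Over $T$ rounds, the regret is
\[\|z^\pi\|_2^2-\langle z^\pi,z\rangle\ge\|z^\pi\|_2\big(\|z^\pi\|_2-\gamma\|w\|_2\big)=\Omega(T).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(b)]
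In this proof, constants depend only on $(A,B,Q)$. The regret is nonnegative when $w=0$, so we may assume that $\min\{T,\Lambda_\gamma\}$ exceeds a large constant. By \eqref{eq:Lambda}, we then have $B\ne0$ and $\gamma\le2\gs$.

\emph{One direction of the control is pinned.} There is a unit vector $\zeta\in\operatorname{range}(B^\top)$ with $R_\gamma(v)\ge\Lambda_\gamma(\zeta^\top v)^2$ for all $v$. If $\Lambda_\gamma<\infty$, take a top eigenvector of $R_\gamma$. Otherwise take $\zeta\perp\cV$, and note that $\cV\supseteq\ker B$. Let $n=\lfloor c_0\min\{T,\Lambda_\gamma\}\rfloor$ for a small $c_0>0$ chosen below, and take $c\le c_0/2$, so that the bias is at most $nW^2$. For disturbances bounded by $W$, Lemma~\ref{lem:riccati}(c) and the gain inequality give
\begin{equation}\label{eq:pinned}
(\zeta^\top v_t)^2\le2\gamma^2c_0W^2\quad(t\le n),\qquad\sum_{t\le n}\|x_t\|^2\le2\gamma^2W^2n .
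\end{equation}

\emph{Two comparators.} Let $X\succ0$ solve the Riccati equation of the linear quadratic regulator for the cost $\|z\|^2$. Put
\[R_2=I+B^\top XB,\quad K_2=R_2^{-1}B^\top XA,\quad A_2=A-BK_2,\quad F=R_2^{-1}B^\top(I-A_2^\top)^{-1}X.\]
Here $K_2$ denotes the regulator's gain matrix, and $A_2$ is stable. So the controllers $u_t=-K_2x_t$ and $u_t=-K_2x_t-Fw_{t-1}$ lie in some $\Pi(\mu_0,\delta_0)$. As $R_2$ preserves $\operatorname{range}(B^\top)$, the map $F^\top$ is injective on that range. Hence $\|F^\top\zeta\|\ge f$ for a constant $f>0$ that does not depend on $\gamma$.

Let the $w_t$ be i.i.d.\ with mean $m$, and put $h(x)=x^\top Xx+2x^\top A_2^\top(I-A_2^\top)^{-1}Xm$. Completing the square shows that, for a number $J$ depending only on the plant and the law of $w$,
\begin{equation}\label{eq:bellman}
\|(x,u)\|^2+\E h(Ax+Bu+w)-h(x)=J+r^\top R_2r,\qquad r=u+K_2x+Fm.
\end{equation}
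With $k=(K_2-K_\gamma)^\top\zeta$, the residual of the given controller satisfies $\zeta^\top r_t=\zeta^\top v_t+k^\top x_t+\zeta^\top Fm$. We choose the law of $w$ according to the size of $k$.

If $\|k\|\ge f/(8\gamma)$, let $w_t$ be uniform on the sphere of radius $W$. Then $m=0$, and $\E(k^\top x_t)^2\ge\|k\|^2W^2/d$ for $t\ge1$. By \eqref{eq:pinned}, for $1\le t\le n$,
\[\E(\zeta^\top r_t)^2\ge W^2\Big(\frac{f^2}{128\gamma^2d}-2\gamma^2c_0\Big).\]
If $\|k\|<f/(8\gamma)$, let $w_t=m=WF^\top\zeta/\|F^\top\zeta\|$. By \eqref{eq:pinned}, for $t\le n$,
\[(\zeta^\top r_t)^2\ge W^2\Big(\frac{f^2}3-2\gamma^2c_0\Big)-(k^\top x_t)^2,\qquad\text{and}\qquad\sum_{t\le n}(k^\top x_t)^2\le\frac{f^2W^2n}{32}.\]
For small $c_0$, both cases give $\sum_{t<n'}\E\|r_t\|^2\ge c_1W^2n$ for all $n'\in[n/2,n]$, with a constant $c_1>0$.

\emph{Stopping the noise.} By \eqref{eq:pinned}, some such $n'$ has $\E\|x_{n'}\|^2\le4\gamma^2W^2$. Set $w_t=0$ for $t\ge n'$, which does not affect the earlier rounds. Summing \eqref{eq:bellman} and using $R_2\succeq I$, the expected energy of the controller is at least $n'J+c_1W^2n-O(W^2)$. Compare with $u_t=-K_2x_t$ in the first case, and with $u_t=-K_2x_t-Fw_{t-1}$ in the second. The comparator has $r_t=0$ for $1\le t<n'$, and its state is $O(W)$ and decays geometrically after $n'$. So its expected total energy is at most $n'J+O(W^2)$. Some realization of the disturbances attains at least the expected difference.
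\end{proof}

\subsection{Learning the Model Error}\label{sec:error}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Here $C$ may depend on the same quantities as $C'$. We may assume $T\ge C$, since otherwise $K_\gamma$ meets the bound. Let $T_0=\lceil T^{2/3}\rceil$ and $g=\gamma/(1-\gamma\nu)$, and take $\mu=g$ and $\delta=1/(2g^2)$. The controller has three phases.
\begin{enumerate}
\item \emph{Save.} Play $K_{\gs}$ until $\sum_s\|w_s\|^2\ge E$, where $E=CW^2T_0$ with $C$ large enough.
\item \emph{Explore.} For $T_0+H$ rounds, play $u_t=-K_\gamma x_t+v_t$, where the entries of $v_t$ are independent and uniform on $\{\pm W\}$. Let $I$ be the first $T_0$ of these rounds. Choose $\hat\Theta$ with $\|\hat\Theta\|\le\nu$ to minimize the convex function
\begin{equation}\label{eq:iv}
\max_{0\le i\le H}\Big\|\frac1{T_0W^2}\sum_{s\in I}(w_{s+i}-\hat\Theta z_{s+i})v_s^\top\Big\| .
\end{equation}
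\item \emph{Learn.} Run Algorithm~\ref{alg:learn} for the plant $\hat\Theta$, with $\cC=\M_\gamma$ and disturbances $\hat\omega_t=w_t-\hat\Theta z_t$. Start it with a fictitious round that has zero state, zero cost, and disturbance equal to the current state.
\end{enumerate}
If a proposed action ever has $R_\gamma(v_t)>S_t$, the controller switches to $K_\gamma$ for good. By Lemma~\ref{lem:riccati} it has gain $\gamma$. We analyze the run without this override, and then check that the override is not triggered.

\emph{Phases 1 and 2.} By Lemma~\ref{lem:track} on the plant $\Theta$, all states and controls are at most $CW$. In Phase 1, $\sum_s\|w_s\|^2\le E+CW^2$. So the sums of squares of $z$, of $\omega=w-\Theta z$, and of every $z^K$ over this phase are at most $CE$. Since $|c_t(z)-c_t(0)|\le G\|z\|^2$, the regret in the two phases is at most $CGW^2T_0$.

\emph{Estimation.} Phase 1 is deterministic. From the start of Phase 2, every trajectory of the true plant with the same initial state has the form $z_t=z_t^{\rm nat}+\sum_{i\ge0}\Psi_iv_{t-i}$, where earlier deviations count as zero. The sequence $z^{\rm nat}$ is deterministic and bounded by $CW$, and $\|\Psi_i\|\le C(1-\delta)^i$. Apply Azuma's inequality to the entries of
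\[\sum_{s\in I}\omega_{s+i}v_s^\top,\qquad\sum_{s\in I}z_{s+i}^{\rm nat}v_s^\top,\qquad\sum_{s\in I}\big(v_{s+l}v_s^\top-\E\,v_{s+l}v_s^\top\big),\]
for $0\le i\le H$ and $-T_0\le l\le H$. With probability at least $1-1/T$, all these sums have norm at most $\epsilon_0T_0W^2$, where $\epsilon_0=C\sqrt{\log T/T_0}$. On this event, the objective \eqref{eq:iv} is at most $\epsilon_0$ at $\Theta$, and hence at $\hat\Theta$. Moreover, $(T_0W^2)^{-1}\sum_{s\in I}z_{s+i}v_s^\top$ is within $C\epsilon_0$ of $\Psi_i$. Subtracting the two residuals gives $\|(\Theta-\hat\Theta)\Psi_i\|\le C\epsilon_0$ for $i\le H$. Therefore
\[\epsilon:=\sum_{i\ge0}\|(\Theta-\hat\Theta)\Psi_i\|\le CT^{-1/3}\log^{3/2}T.\]

\emph{Phase 3.} The actual run is exactly a run on the plant $\hat\Theta$ with disturbances $\hat\omega$. Put $\tilde\omega_t=\omega_t+(\Theta-\hat\Theta)z_t^{\rm nat}$. Then
\begin{equation}\label{eq:fict}
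\|\hat\omega_t-\tilde\omega_t\|=\|(\Theta-\hat\Theta)(z_t-z^{\rm nat}_t)\|\le\epsilon\max_{s\le t}\|v_s\|.
\end{equation}
Let $W_1=CW$ bound $\tilde\omega$, the exploration inputs, and the first state of Phase 3. Tune the learner for the bound $2W_1$. While the past $\hat\omega_s$ obey this bound, $\|v_t\|\le CW_1$. Since $C\epsilon\le1$ for $T\ge C$, induction on \eqref{eq:fict} gives $\|\hat\omega_t\|\le2W_1$ and $\|\hat\omega_t-\tilde\omega_t\|\le C\epsilon W$ throughout. By Lemmas~\ref{lem:suff} and~\ref{lem:learn}(b), the regret in Phase 3 against any $K$ with gain $\gamma$, run on $(\hat\Theta,\hat\omega)$, is at most $CGW^2\sqrt T\log T$.

It remains to compare that run of $K$ with $z^K$. Resetting the state of $K$ to ours at the start of Phase 2 changes $z^K$ by at most $CW$ in $\ell_1$ norm. By the computation in \eqref{eq:fict}, the resulting trajectory is a run of $K$ on the plant $\hat\Theta$ with disturbances within $C\epsilon W$ of $\tilde\omega$, and hence of $\hat\omega$. By Lemma~\ref{lem:track} on the plant $\hat\Theta$, the two runs differ over Phase 3 by at most $CW(1+\epsilon T)$ in $\ell_1$ norm. This adds $CGW^2(1+\epsilon T)$ to the regret, and gives the stated total.

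\emph{The override.} It is not triggered in Phase 1, by Lemma~\ref{lem:riccati}(c). At the end of that phase, $\sum_s(\gamma^2\|w_s\|^2-\|z_s\|^2)\ge(\gamma^2-\gs^2)E$. Phase 2 lowers this sum by at most $CW^2T_0$. Any initial part of Phase 3 lowers it by at most $CW^2\log^2T$, by Lemma~\ref{lem:learn}(b), because $q(z_t,\hat\omega_t)=\|z_t\|^2-\gamma^2\|w_t\|^2$. Throughout, $P(x_t)+R_\gamma(v_t)\le CW^2$ by \eqref{eq:Lambda}. None of these constants depends on $E$. So for a large enough $E=CW^2T_0$, we have $R_\gamma(v_t)\le S_t$ in all rounds $t<T$.
\end{proof}

\subsection{Mixed $H_2/H_\infty$ Control}
Let the $w_t$ be i.i.d., bounded and of mean zero, with $\E\|w_t\|^2>0$. Let $c$ be a second positive definite quadratic cost. For a stabilizing $K$, let $J_c(K)$ and $J(K)$ be the steady-state means of $c(z_t)$ and $\|z_t\|^2$. Once nonlinear controllers are allowed, the worst-case constraint costs no more than a constraint on the mean.

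\begin{corollary}\label{cor:mixed}
For $\gamma>\gs$, the minimum of $\limsup_T\frac1T\E\sum_{t<T}c(z_t)$ over all causal controllers with gain $\gamma$ equals
\[\min\{J_c(K):J(K)\le\gamma^2\E\|w_0\|^2\}.\]
It is attained by shielding the linear quadratic regulator $K(y)$ for the cost $c+y\|\cdot\|^2$, for some $y\ge0$.
\end{corollary}
\begin{proof}
Let $b=\gamma^2\E\|w_0\|^2$. The function $J(K(y))$ is continuous in $y$. By optimality it is at most $J(K_{\gs})+J_c(K_{\gs})/y$, which is below $b$ for large $y$. So some $y\ge0$ has $J(K(y))\le b$, with equality unless $y=0$.

A controller with gain $\gamma$ has mean energy at most $b$ per round. In particular, $\E\|x_T\|^2$ is bounded along a subsequence. Along it, the regulator's Bellman identity bounds the limiting average of $c+y\|\cdot\|^2$ below by $J_c(K(y))+yb$. So the limit superior of the average of $c$ is at least $J_c(K(y))$. The same lower bound holds for each stabilizing $K$ with $J(K)\le b$.

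Conversely, by the ergodic theorem, $K(y)$ satisfies \eqref{eq:beta} with $\beta=o(T)$ almost surely. By Theorem~\ref{thm:shield}(b), shielding changes its trajectory by $o(T)$ in squared $\ell_2$ norm. Both trajectories are bounded, so the average cost remains $J_c(K(y))$.
\end{proof}

\section{Conclusion}
A controller can keep the $H_\infty$ certificate exactly and still learn. Against robust linear controllers, this leaves the $\sqrt T\log T$ regret of online control unchanged, even at the optimal gain. Against all stable linear controllers, with the energy as cost, it has a one-time price of order $\Lambda_\gamma$ on every plant. Our results assume that the state is observed, and our learner takes polynomial time per round, where that of \cite{abhks} takes one gradient step. We leave open a first-order implementation, the output-feedback case, and the optimal rate in Theorem~\ref{thm:error}.

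\appendix
\section{Proof of Lemma~\ref{lem:riccati}}
\begin{proof}
We follow the dynamic programming argument of \cite{bb}, allowing infinite values. Suppose first that some controller has gain $\gamma$. Let $V_0=0$ and
\[V_{k+1}(x)=\inf_u\{\|(x,u)\|^2+\hat V_k(Ax+Bu)\}.\]
This sequence is nondecreasing, and it lies below every nonnegative solution of the equation.

Take any controller with gain $\gamma$ and bias $\beta$, and fix the costs and its randomness. We claim that for all $k$, all $t$ and all disturbances,
\begin{equation}\label{eq:ind}
\sum_{s<t}\big(\|z_s\|^2-\gamma^2\|w_s\|^2\big)+V_k(x_t)\le\beta .
\end{equation}
The case $k=0$ follows from the definition of gain. Given the claim for $k$, apply it at time $t+1$ and take the supremum over $w_t$, on which $u_t$ does not depend. This gives
\begin{equation}\label{eq:ind2}
\sum_{s<t}\big(\|z_s\|^2-\gamma^2\|w_s\|^2\big)+\|z_t\|^2+\hat V_k(Ax_t+Bu_t)\le\beta,
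\end{equation}
which implies the claim for $k+1$.

When $\beta=0$ we must have $u_0=0$, so $x_1=w_0$, and \eqref{eq:ind} at $t=1$ gives $V_k(x)\le\gamma^2\|x\|^2$. By induction, each $V_k$ is a quadratic form, since it is an everywhere finite partial minimum of a positive definite form on a subspace. So $V_k$ increases to a quadratic form $P\preceq\gamma^2I$, and $\hat V_k$ increases to $\hat P$. The functions of $u$ being minimized are lower semicontinuous, coercive and increasing in $k$, so their minima converge to the minimum of their limit. Thus $P$ solves the equation. The minimizer is unique and linear in $x$, and expanding around it gives \eqref{eq:square}. Both sides of \eqref{eq:square} are infinite when $u+K_\gamma x\notin\cV$.

Part (a) follows from \eqref{eq:square} and $P(x_{t+1})-\gamma^2\|w_t\|^2\le\hat P(Ax_t+Bu_t)$. For (b), \eqref{eq:square} gives $\|z_t\|^2\le P(x_t)+R_\gamma(v_t)\le P(x_t)+S_t$, which is \eqref{eq:gain}. For (c), let $k\to\infty$ in \eqref{eq:ind2} and use \eqref{eq:square}.

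By (a) and (b), $K_\gamma$ has gain $\gamma$ for each $\gamma>\gs$, and $\|K_\gamma\|\le\gamma$. Each inequality in \eqref{eq:gain} is continuous in the matrix and in $\gamma$. So a limit point of $K_\gamma$ as $\gamma\downarrow\gs$ has gain $\gs$, and the argument above applies at $\gs$ as well. Finally, each $V_k$ is nonincreasing in $\gamma$, so $P\preceq\gs^2I$ for all $\gamma\ge\gs$.
\end{proof}

\end{document}
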